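# Perfect Bayesian Equilibria of Zero-Sum Stochastic Bayesian Games with Many Types and Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy in a dynamic game with private types should remain nearly optimal after every history. Chen, Zhou, Wu and Fang (2021) state such a guarantee for zero-sum stochastic Bayesian games with one informed player and a finite horizon, at a cost exponential in the number of types. We give an algorithm that allows types on both sides and an infinite discounted horizon. With $k$ types and effective horizon $H$, it computes each decision of an $\epsilon$-perfect Bayesian equilibrium in time $Z^{O(\min\{k,\,H\log Z\})}$, where $Z$ is polynomial in the size of the game, $H$ and $1/\epsilon$. For a fixed discount factor this is quasi-polynomial, however many types and rounds there are. Under the randomized exponential time hypothesis, neither exponent can be lowered by more than a constant factor. A second variant makes every individual type nearly optimal, in time that depends on $k$ only through a fixed polynomial.

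## 1 Introduction

A Nash equilibrium controls the players' losses as measured at the start of a game. It may prescribe poor play after a mistake, and an approximate equilibrium may do so after any unlikely or distant history. An $\epsilon$-perfect Bayesian equilibrium ($\epsilon$-PBE) bounds the loss conditional on each history.

Chen et al. [2021] study this concept in stochastic Bayesian games. Their method, Temporal-Induced Self-Play (TISP), trains backward on a $d$-dense set of beliefs and updates the belief by Bayes' rule during play. Their main theorem concerns zero-sum games with $L<\infty$ rounds in which one player has a type in $\Lambda$. For payoffs in $[0,1]$, it states an error of $L(dL+cT^{-1/2})$ after $T$ iterations. This calls for roughly $(L^2/\epsilon)^{|\Lambda|-1}$ belief points. Solving the full game tree instead is exponential in $L$.

We show that a discounted game requires neither exponential cost. For an approximate Nash equilibrium this is elementary, since one can truncate the game. An $\epsilon$-PBE must keep playing well beyond the truncation. Re-solving as play proceeds can fail, because a later solution may change the payoffs that justified an earlier action. The same difficulty leaves a gap in the proof for TISP (Section 4.1).

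Our algorithm re-solves an auxiliary game in which the payoff of each type is stable under small changes of belief. Unlikely types are the obstacle, because they barely affect the value. We pay these types a fictitious subsidy. It changes the value little, but raises their auxiliary payoffs above anything they could really earn, so these payoffs need not be computed accurately. Inverse-polynomial accuracy then suffices for a guarantee after every history.

The result, Theorem 4.1, covers two-sided and infinite-horizon games and removes the exponential dependence on the number of types when the discount factor is fixed. For undiscounted games it gives time $Z^{O(k)}$. The constant in that exponent is larger than the one stated for TISP, and we do not recover TISP's linear rate in $d$. Theorem 5.1 gives the lower bounds.

## 2 Related Work

Trembles and sequential rationality go back to Selten [1975] and Kreps and Wilson [1982]. General algorithms for equilibrium refinements work on the explicit game tree [Miltersen and Sørensen, 2010; Konicki et al., 2026], which here has size exponential in $L$.

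Zero-sum games with types have a recursive structure in beliefs and in dual payoff vectors [Aumann and Maschler, 1995; De Meyer, 1996]. Li et al. [2017] and Horák et al. [2020] use this structure to compute strategies, including for discounted games. Their guarantees concern the payoff from the initial position.

Burch et al. [2014] showed that re-solving from a belief alone is unsafe. The work closest to our method is that of Sokota et al. [2023]. For finite horizons, they show that regularization makes exact re-solving sound and makes the solution continuous in the belief. We borrow this use of regularization. The subsidy and the trembles supply what our running times also need: explicit continuity bounds for each type that hold uniformly up to the boundary of the simplex.

Our two solvers follow the ideas of online lookahead [Kearns et al., 2002] and grid interpolation [Lovejoy, 1991]. Our lower bounds are related to the hardness of signaling in zero-sum games [Bhaskar et al., 2016], for which Rubinstein [2017] proved a quasi-polynomial bound.

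## 3 Preliminaries

### 3.1 Stochastic Bayesian Game

A zero-sum stochastic Bayesian game (SBG) has finite sets of states $\Omega$, actions $\mathcal A_1,\mathcal A_2$ and types $\Lambda_1,\Lambda_2$. The private types $\lambda\in\Lambda_1$ and $\mu\in\Lambda_2$ are drawn once, independently, from full-support priors $p^0$ and $q^0$. We write $\theta$ for a type of either player.

In state $s$ the players simultaneously choose $a=(a_1,a_2)$. Player 1 receives $u^{\lambda\mu}(s,a)\in[0,1]$, player 2 receives $1-u^{\lambda\mu}(s,a)$, and the next state is drawn from $P(\cdot\mid s,a)$. States and actions are public, and payoffs are not observed. There are $L\le\infty$ rounds with discount factor $\gamma\in(0,1]$, where $L<\infty$ or $\gamma<1$. The zero-sum model of Chen et al. is the case $|\Lambda_2|=1$, $L<\infty$.

For $\epsilon\in(0,1]$, put
$$k=|\Lambda_1|+|\Lambda_2|,\qquad A=\max\{2,|\mathcal A_1|,|\mathcal A_2|\},\qquad H=\min\Big\{L,\frac1{1-\gamma}\Big\},$$
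$$Z_0=AH/\epsilon,\qquad Z=k\,|\Omega|\,Z_0 .$$

### 3.2 Equilibrium Concepts in SBGs

Our profiles give every action positive probability. Bayes' rule therefore determines a belief $b(h)=(p(h),q(h))$ at every history $h$. Let $\mathrm{gain}_\theta(h)$ be the most that type $\theta$ can gain by changing its strategy from $h$ onward, conditional on $h$ and with discounting restarted at $h$.

**Definition 3.1.** A profile is an *$\epsilon$-PBE* if, at every history $h$,
$$\sum_\lambda p_\lambda(h)\,\mathrm{gain}_\lambda(h)\le\epsilon\qquad\text{and}\qquad\sum_\mu q_\mu(h)\,\mathrm{gain}_\mu(h)\le\epsilon .$$
It is a *strong $\epsilon$-PBE* if $\mathrm{gain}_\theta(h)\le\epsilon$ for all $\theta$ and $h$.

The first notion is that of Chen et al., whose analysis averages payoffs over the belief. The second is an approximate sequential equilibrium with exactly consistent beliefs. Both imply $\epsilon$-Nash equilibrium.

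## 4 Subsidized Re-Solving

The algorithm tracks the public belief (Section 4.1) and approximates the first move of an auxiliary game (Section 4.2). It does so by lookahead (Section 4.3) or by backward induction (Section 4.4). Section 4.5 states the guarantee.

### 4.1 Belief-Based Representation

A *position* $(l,s,b)$ consists of a round, a state and a full-support belief $b=(p,q)$. A *rule* maps each position to completely mixed action distributions $y_\theta$, one for each type. After actions $a$, the belief becomes $b^a=(p^a,q^a)$, where
$$p^a_\lambda\propto p_\lambda\, y_\lambda(a_1),\qquad q^a_\mu\propto q_\mu\, y_\mu(a_2).\tag{1}$$

It is not enough for a rule to return the first move of an equilibrium at each position.

**Example.** Let $L=2$ and $\gamma=1$, and give player 1 two equally likely types. Player 1 may stop, which pays $v$ to type 1 and $1-v$ to type 2. If player 1 continues, player 2 names a type, and player 1 receives 1 if the guess is wrong.

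It is an equilibrium for both types to continue and for player 2 to name type 2 with probability $v$. But the last round does not depend on $v$, and at the uniform belief every probability $v'$ is an equilibrium of that round. Combining the two solutions lets player 1 gain $|v-v'|/2$. Whatever $v'$ is, this is at least $1/4$ for some $v\in\{0,1\}$.

The last step in the proof of Chen et al. infers an approximate PBE from approximate equilibria at each belief. The example shows that this inference fails in general, so we do not use their theorem.

### 4.2 The Auxiliary Game

Fix small $\kappa,\eta>0$. In the auxiliary game, a strategy of player $i$ assigns a *move* $m=(y,z)$ to each own type and history. Here $y$ is an action distribution with all entries at least $\kappa$, and $z\in[0,1]^{\Lambda_{-i}}$. An action is drawn from $y$, and only this action is revealed. In addition to the original payoffs, the player pays an opponent of type $\theta$ the fee
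$$c(m,\theta)=\eta\|y\|_2^2+\eta\|\mathbf 1-z\|_2^2+Bz_\theta .\tag{2}$$

In the *subsidized* variant, $B=4H$. A player then chooses a large $z_\theta$ only when $\theta$ is unlikely. In the *plain* variant, $B=0$ and $z$ is fixed at $\mathbf 1$. Fees are used only in the computation, and the resulting strategies are played in the original game.

### 4.3 Lookahead

The lookahead solver truncates the auxiliary game $D$ rounds after the current position. The truncated game is concave-convex in sequence form (Appendix A.1). The solver runs projected-gradient self-play and returns the first-round distributions of the averaged iterates.

### 4.4 Backward Induction

The grid solver stores values at the beliefs whose coordinates are multiples of $1/N$. Given a table $\widehat V$ for the next round, it solves the following stage game at $(s,b)$.

Player 1 chooses moves $(m_\lambda)$ and weights $\alpha(a_1,p')\ge0$ on pairs of an action and a grid belief, subject to
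$$\sum_{p'}\alpha(a_1,p')\,p'_\lambda=p_\lambda\, y_\lambda(a_1)\qquad\text{for all }a_1,\lambda.\tag{3}$$
Player 2 chooses $(m_\mu)$ and $\beta(a_2,q')$ in the same way. Player 1's payoff is
$$\Phi=\mathbb E_b\big[u-c(m_\lambda,\mu)+c(m_\mu,\lambda)\big]+\gamma\!\!\sum_{a,p',q',s'}\!\!\alpha(a_1,p')\,\beta(a_2,q')\,P(s'\mid s,a)\,\widehat V(s',p',q').$$
This is concave-convex for every table $\widehat V$, so self-play applies again.

Starting from the zero table, the solver performs $D$ backups. In round $l$ it solves the stage game at the actual belief, using the table obtained after $\min\{D,L-l-1\}$ backups.

### 4.5 Test-Time Strategy

> **Algorithm 1.** Set $b\gets(p^0,q^0)$. In each round $l$, with current state $s$:
> 1. Compute $(y_\theta)$ at $(l,s,b)$ with one of the solvers.
> 2. Each player draws an action from the distribution for its own type.
> 3. Observe $a$ and set $b\gets b^a$ by (1).

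The parameters are given in Appendix A. In the plain variant, step 1 makes one additional solver call per type (Appendix A.4).

Step 1 is deterministic, so the players can run it separately. Running times include the construction of tables and suppress a fixed polynomial in the bit length of the input. Outputs have a fixed precision, so the bit length of the exact belief grows only linearly with $l$.

**Theorem 4.1.** *For every zero-sum SBG and every $\epsilon\in(0,1]$, the following hold with absolute implied constants.*

*(a) The subsidized variant of Algorithm 1 is an $\epsilon$-PBE. Each decision takes time $Z^{O(k)}$ with the grid solver and $Z^{O(H\log Z)}$ with the lookahead solver.*

*(b) The plain variant with the lookahead solver is a strong $\epsilon$-PBE. Each decision takes time*
$$k^{O(1)}\,(A|\Omega|)^{O(H^2\log^2Z_0)} .$$

For fixed $\gamma<1$, $\epsilon$ and $A$, part (b) is polynomial in the numbers of types and states, for every $L\le\infty$. The proof is in Appendix A.

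Like TISP, the algorithm can work from a simulator.

**Corollary 4.2.** *Suppose $u$ is known and $P$ can only be sampled. With $O\big(H^4\epsilon^{-2}(|\Omega|+\log(A/\xi))\big)$ samples per pair $(s,a)$, Theorem 4.1 holds with probability at least $1-\xi$, simultaneously at all histories.*

*Proof.* The empirical distribution of $n$ samples has $\ell_1$ error above $t$ with probability at most $2^{|\Omega|}e^{-nt^2/2}$, by Hoeffding's inequality and a union bound over subsets of $\Omega$. So with probability at least $1-\xi$, every row of the empirical kernel has error at most $\epsilon/(4H^2)$.

Run the algorithm on the empirical game with accuracy $\epsilon/2$. Its guarantee holds from every position (Lemma A.3), and (1) does not involve $P$. Changing the kernel changes each continuation payoff by at most $\epsilon/4$, and hence each gain by at most $\epsilon/2$. ∎

## 5 Lower Bounds

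We assume the randomized exponential time hypothesis: for some $\sigma>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\sigma n})$. We use two standard consequences, whose reductions also apply to randomized algorithms.

- For some $\sigma'>0$, 3-SAT with $M$ clauses cannot be decided in time $O(2^{\sigma'M})$ [Impagliazzo et al., 2001].
- For no computable $f$ can $r$-Clique on $n$ vertices be decided in time $f(r)n^{o(r)}$ [Chen et al., 2006].

**Theorem 5.1.** *Consider algorithms that receive a one-sided finite-horizon SBG, $\epsilon$ and a history, and return the action distributions at that history of an $\epsilon$-Nash equilibrium determined by the game and $\epsilon$. Under the hypothesis above:*

*(a) None runs in time $f(k)Z^{o(k)}$ for a computable $f$, even when $\gamma=\epsilon=1$.*

*(b) There is an absolute $c_0>0$ such that, for each fixed rational $\gamma\in[1/2,1)$, none runs in time $O(Z^{c_0H\log Z})$.*

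The payoff of an $\epsilon$-Nash equilibrium is within $\epsilon$ of the value. Simulating $O(H^2/\epsilon^2)$ plays therefore distinguishes values that are $4\epsilon$ apart, and it suffices to build games with such a gap. In both games below the players alternate. The idle player's action has no effect, and surplus actions duplicate legal ones.

### 5.1 Clique Game

**Game setting.** Take a simple graph on $\{1,\dots,n\}$ and an integer $2\le r\le n$, and put $S=rn$. Player 1's type is uniform on $\{0,\dots,r\}$. The game repeats the following three rounds $N=(6S(r+1))^2$ times.

1. Player 2 picks $1\le i<j\le r$.
2. Player 1 passes or names an ordered edge $(v,v')$.
3. If an edge was named, player 2 picks a sign and a pair $(e,w)\in\{(i,v),(j,v')\}$. Player 1 receives $\frac1{3S}\pm\big(\mathbf 1[\lambda=e]-\frac wS\big)$.

All other payoffs are zero. The map $u\mapsto(u+2)/4$ puts payoffs in $[0,1]$. We compute before this rescaling.

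**Proof of (a).** Suppose $v_1,\dots,v_r$ is a clique. Define a distribution $p^*$ by $p^*_i=v_i/S$ for $i\ge1$, with the remaining mass on type 0. Let type $\lambda$ privately become *active* with probability $p^*_\lambda$. Active types all play identically, answering $(i,j)$ with $(v_i,v_j)$. The others always pass.

Player 1 is active with probability $1/(r+1)$. Conditional on this and on the history, its type has law $p^*$. The value is therefore at least $N/(3S(r+1))=2\sqrt N$.

Now suppose there is no $r$-clique, and fix a strategy of player 1. Let $p^t$ be the posterior before repetition $t$, and let $v_i$ be an integer nearest to $Sp^t_i$. Player 2 picks $i<j$ such that $(v_i,v_j)$ is not an edge. Any named edge then offers a pair $(e,w)$ with $|p^t_e-w/S|\ge1/(2S)$. With the appropriate sign, the expected payoff given the history at the end of the repetition is at most $\|p^{t+1}-p^t\|_2$.

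Posteriors form a martingale, so $\sum_t\mathbb E\|p^{t+1}-p^t\|_2^2\le1$. As in Aumann and Maschler [1995], Cauchy–Schwarz bounds the total payoff by $\sqrt N$.

After rescaling, the gap is at least $\sqrt N/4\ge4$. Since $k=r+2$ and $Z=n^{O(1)}$, part (a) follows. ∎

### 5.2 Stopping Game

**Game setting.** Take a 3-CNF formula with $M$ clauses and $n\le3M$ variables, each of which occurs. Let $\bar H=1/(1-\gamma)$, and split the clauses into $r=\lceil\sqrt{M\bar H}\rceil$ blocks of size at most $\lceil M/r\rceil$. We may assume that each block is satisfiable. Player 1's type is a uniformly random one of the $2n$ literals.

For $j=1,\dots,r$, player 2 announces an assignment to the variables of block $j$ that satisfies the block. We view it as a set $S_j$ of literals. In the next round player 1 passes or stops. Stopping pays $\gamma^{2r-2j}\mathbf 1[\lambda\in S_j]$ and leads to an absorbing state. All other payoffs are zero, and $L=2r$.

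**Proof of (b).** Every successful stop has discounted payoff $\gamma^{2r-1}$. Player 1 can stop at the first set containing its type, and player 2 can announce any fixed sequence of sets. Hence the value is
$$\frac{\gamma^{2r-1}}{2n}\,\min_{S_1,\dots,S_r}\Big|\bigcup_jS_j\Big| .$$
The minimum is $n$ if the formula is satisfiable and at least $n+1$ otherwise.

Take $\epsilon=\gamma^{2r-1}/(8n)$. Since $\ln(1/\gamma)\le2/\bar H$, for all large $M$ we have
$$\log Z=O\big(M/r+r/\bar H+\log M\big)=O\Big(\sqrt{M/\bar H}\Big),$$
with an absolute constant. An algorithm as in (b) would decide satisfiability in time $2^{O(c_0M)+o(M)}$. This is impossible for small enough $c_0$. ∎

## 6 Discussion and Conclusion

In zero-sum SBGs, near-optimal play after every history can be computed in time $Z^{O(\min\{k,H\log Z\})}$. Under the randomized exponential time hypothesis, each exponent is necessary up to a constant even for approximate Nash equilibrium. We do not know whether a strong $\epsilon$-PBE can be computed within the same bound. Our proof also uses the independence of the two types, and we leave correlated priors open.

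## Appendix A: Proof of the Main Theorem

There are four steps.

1. The auxiliary game has a unique saddle point, and deviations from it have a quadratic cost (A.1).
2. The payoffs of individual types are stable under changes of belief (A.2).
3. Any rule close to the saddle point's first move is an approximate PBE (A.3).
4. Both solvers produce such a rule in the stated time (A.4).

Let $\nu=k$ in the subsidized variant and $\nu=1$ in the plain one. Set
$$R=B+2,\qquad \omega=\frac{\epsilon}{8H},\qquad \eta=\frac\omega\nu,\qquad \kappa=\frac{\omega}{2ARH}.$$
Norms of moves are Euclidean, and $\|b-b'\|=\|p-p'\|_1+\|q-q'\|_1$. Three facts follow from (2).

- We have $0\le c\le\omega+B$, so auxiliary stage payoffs lie in $[-R,R]$.
- We have $\|\nabla_m c\|\le2\eta\sqrt\nu+B\le R$.
- Every $y$ is part of a move whose fee is at most $\omega$ against every type. In the subsidized variant, take $z=0$.

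Let $H_l=\sum_{t<L-l}\gamma^t\le H$. The tails $T_n=\sum_{n\le t<L}\gamma^t$ satisfy $T_n\le\gamma^nH$ and $T_{n+1}=T_n-\gamma^n$ for $n<L$. Thus $T_{n+1}\le(1-1/H)T_n$, and
$$T_n\le He^{-n/H}.\tag{4}$$

All continuation payoffs at round $L$ are zero. The setting is symmetric in the players, so we prove claims about types for player 1.

### A.1 Solving the auxiliary game exactly

Fix a starting round and state, and consider the histories that are possible under $P$. Time $t$ is counted from this start. Let $J_b(\pi)$ be player 1's auxiliary payoff, and let $J_{\lambda,q}(\pi)$ be that payoff conditional on type $\lambda$.

We use the sequence form [von Stengel, 1996] with dilated fees [Hoda et al., 2010]. Let $w_\theta(h)\ge\kappa^t$ be the product of type $\theta$'s own action probabilities along $h$, and put $\mathbf m_\theta(h)=w_\theta(h)m_\theta(h)$. Strategies correspond bijectively to the solutions of these linear constraints:

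- $w_\theta=1$ at the start;
- $\mathbf m_\theta(h)$ lies in $w_\theta(h)$ times the polytope of moves;
- at a successor of $h$, $w_\theta$ equals the coordinate of $\mathbf m_\theta(h)$ for the action played.

In these variables, $J_b$ is a nonnegative combination of bilinear terms and terms
$$-\,w_\mu\cdot w_\lambda\,c(\mathbf m_\lambda/w_\lambda,\mu)\;+\;w_\lambda\cdot w_\mu\,c(\mathbf m_\mu/w_\mu,\lambda).$$
The function $w\,c(\mathbf m/w,\theta)$ is the perspective of a convex function, hence convex. Its derivatives are $\nabla c(m)$ and $c(m)-\langle\nabla c(m),m\rangle$, which are bounded by $R(1+\sqrt k)$.

So $J_b$ is concave in player 1's variables and convex in player 2's. It is continuous in the product topology, because the series converges uniformly. A continuous concave-convex function on a product of compact convex sets has a saddle point [Sion, 1958]. The value $V(l,s,b)$ therefore exists for all beliefs, including those on the boundary. Since total payoffs are bounded by $RH$,
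$$|J_b(\pi)-J_{b'}(\pi)|\le RH\|b-b'\|,\qquad |V(l,s,b)-V(l,s,b')|\le RH\|b-b'\|.\tag{5}$$

**Lemma A.1.** *At each position the saddle point $\pi^*$ is unique. Its continuation after any history is the saddle point at the posterior belief. For every $\lambda$ and $\pi_1$,*
$$J_{\lambda,q}(\pi^*)-J_{\lambda,q}(\pi_1,\pi_2^*)\ \ge\ \eta\,\mathbb E^{\pi_1,\pi_2^*}_{\lambda,q}\sum_t\gamma^t\|m_\lambda(h_t)-m^*_\lambda(h_t)\|^2.\tag{6}$$

*Proof.* Let $\pi^*$ be any saddle point. Every type and history has positive probability, so every type best responds from every history. Hence each continuation is a saddle point at the posterior.

Suppose type $\lambda$ uses $m$ at $h$ and then returns to $\pi_1^*$. Its conditional payoff is an affine function of $m$ minus $\eta\|m\|^2$, and it is maximized at $m^*_\lambda(h)$. Using $m$ therefore loses at least $\eta\|m-m^*_\lambda(h)\|^2$.

By telescoping, the total loss of $\pi_1$ is the expected discounted sum of these one-step losses along its own play. This is the performance difference identity of Kakade and Langford [2002], and it gives (6).

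If $\pi'$ is another saddle point, then $\pi'_1$ is a best response to $\pi_2^*$, so (6) forces $\pi'_1=\pi_1^*$. The same holds for player 2. ∎

At a position $(l,s,b)$, let $m_\theta^*=(y^*_\theta,z^*_\theta)$ be the first moves of $\pi^*$, and let $b^{*a}$ be the posteriors they induce. Let $x_\theta(l,s,b)$ be the auxiliary payoff of type $\theta$ under $\pi^*$, so that $|x_\theta|\le RH_l$. Define
$$f_\lambda(m)=\mathbb E\big[u-c(m,\mu)+c(m^*_\mu,\lambda)+\gamma\,x_\lambda(l+1,s',b^{*a})\big],$$
where $m=(y,z)$, $\mu\sim q$, $a_1\sim y$, $a_2\sim y^*_\mu$ and $s'\sim P(\cdot\mid s,a)$. Lemma A.1 gives
$$f_\lambda(m^*_\lambda)=x_\lambda,\qquad f_\lambda(m)\le x_\lambda-\eta\|m-m^*_\lambda\|^2.\tag{7}$$
The fees cancel between the players, and $\pi_2^*$ holds each type $\lambda$ to $x_\lambda$. Hence, for every $p'$,
$$\sum_\lambda p_\lambda x_\lambda+\sum_\mu q_\mu x_\mu=H_l,\qquad V(l,s,(p',q))\le\sum_\lambda p'_\lambda\, x_\lambda(l,s,b).\tag{8}$$

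### A.2 Stability of type payoffs

Put $\bar x_\theta=\min\{x_\theta,H\}$ in the subsidized variant and $\bar x_\theta=x_\theta$ in the plain one. For $\chi\in(0,1]$, define
$$\rho(\chi)=\frac{\eta^2\chi^2}{25AR^4H^4}\quad\text{(subsidized)},\qquad\qquad \rho(\chi)=\frac{\kappa^n\eta\tau}{4H}\quad\text{(plain)},$$
where $\tau=\chi^2/(128AH^3)$ and $n=\lceil H\ln(2H/\tau)\rceil$.

**Lemma A.2.** *Let $(l,s,b)$ and $(l,s,b')$ be positions with $\|b-b'\|\le\rho(\chi)$. Then $|\bar x_\theta(b)-\bar x_\theta(b')|\le\chi$ for every $\theta$. In the plain variant, also $\eta\|y_\theta^*(b)-y_\theta^*(b')\|_2^2\le2\chi$.*

*Proof.* Write $\rho=\rho(\chi)$, and let $\pi^*$ and $\pi'$ be the saddle points at $b$ and $b'$. Define
$$G_\lambda(\pi_1)=\mathbb E^{\pi_1,\pi_2'}_{\lambda,q}\sum_t\gamma^t\|m'_\mu(h_t)-m^*_\mu(h_t)\|^2 .$$
Apply (6) to player 2, average over $\mu$, and use (5):
$$\eta\sum_\lambda p_\lambda G_\lambda(\pi_1^*)\le J_b(\pi_1^*,\pi_2')-V(b)\le V(b')+RH\rho-V(b)\le2RH\rho.\tag{9}$$

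Fix both types and a history. Changing player 2's move there by $\Delta m$ changes its fee by at most $R\|\Delta m\|$. It changes the action distribution by at most $\sqrt A\|\Delta m\|$ in $\ell_1$. So the continuation payoff changes by at most $2RH\sqrt A\|\Delta m\|$. Telescope along the play of $(\pi_1,\pi_2')$, apply Cauchy–Schwarz, and then replace $q$ by $q'$. For every $\pi_1$ this gives
$$|J_{\lambda,q}(\pi_1,\pi_2^*)-J_{\lambda,q'}(\pi_1,\pi_2')|\le 2RH\sqrt{AH\,G_\lambda(\pi_1)}+RH\rho.\tag{10}$$
Since $x_\lambda(b')\ge J_{\lambda,q'}(\pi_1^*,\pi_2')$, the right side of (10) at $\pi_1=\pi_1^*$ bounds $x_\lambda(b)-x_\lambda(b')$ from above. A one-sided bound suffices, because $b$ and $b'$ can be exchanged.

*Subsidized variant.* First suppose $p'_\lambda\le\eta/B$. The vector $z$ affects only the current fee. In the first round at $b'$, each type of player 2 therefore chooses $z_\lambda\in[0,1]$ to minimize $\eta(1-z_\lambda)^2+Bp'_\lambda z_\lambda$. This gives $z_\lambda=1-Bp'_\lambda/(2\eta)\ge1/2$, so type $\lambda$ receives at least $B/2=2H$.

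At every history, type $\lambda$ pays an expected fee of at most $\omega\le1$, since it could choose $z=0$. All its other payoff terms are nonnegative. Hence $x_\lambda(b')\ge2H-H$, and $\bar x_\lambda(b')=H\ge\bar x_\lambda(b)$.

Now suppose $p'_\lambda>\eta/B$. Since $\rho\le\eta/(2B)$, we have $p_\lambda\ge\eta/(2B)$. Then (9) gives $G_\lambda(\pi_1^*)\le4R^2H\rho/\eta^2$. The right side of (10) is at most
$$4R^2H^2\sqrt{A\rho}/\eta+RH\rho\le 4\chi/5+\chi/5=\chi .$$
Capping at $H$ preserves this bound.

*Plain variant.* Here $R=2$. Against $\pi_2'$, the probability of $(\mu,h_t)$ under any type and strategy of player 1 is at most $\kappa^{-t}$ times its probability under any other. Also $\|m'_\mu-m^*_\mu\|^2\le2$. Use (9) for the rounds $t<n$ and (4) for the rest. For every $\lambda$ and $\pi_1$,
$$G_\lambda(\pi_1)\le\kappa^{-n}\,4H\rho/\eta+2He^{-n/H}\le2\tau .$$
So the right side of (10) is at most $\chi/2+\chi/2$ for every $\pi_1$. This proves the first claim.

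Taking $\pi_1=\pi_1'$ now gives $J_{\lambda,q}(\pi_1',\pi_2^*)\ge x_\lambda(b')-\chi\ge x_\lambda(b)-2\chi$. The term $t=0$ of (6) gives the second claim. ∎

### A.3 From accurate first moves to a PBE

Set $\delta'=\omega/(RH)$ and $\delta=\min\{\delta',\,\kappa\rho(\omega)/4\}$. Call a rule *$\delta$-accurate* if, at every position, all its probabilities are at least $\kappa$ and
$$\sum_\lambda p_\lambda\|y_\lambda-y^*_\lambda\|_1\le\delta,\qquad\sum_\mu q_\mu\|y_\mu-y^*_\mu\|_1\le\delta .$$

**Lemma A.3.** *A $\delta$-accurate rule induces an $\epsilon$-PBE of the original game from every position. In the plain variant, if also $\|y_\theta-y^*_\theta\|_1\le\delta'$ for all types and positions, it induces a strong $\epsilon$-PBE.*

*Proof.* Fix a position and actions $a$. The vectors $(p_\lambda y_\lambda(a_1))_\lambda$ and $(p_\lambda y^*_\lambda(a_1))_\lambda$ have mass at least $\kappa$ and $\ell_1$ distance at most $\delta$. Their normalizations are therefore within $2\delta/\kappa$. The same holds for player 2, so $\|b^a-b^{*a}\|\le\rho(\omega)$. By Lemma A.2,
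$$|\bar x_\theta(l+1,s',b^a)-\bar x_\theta(l+1,s',b^{*a})|\le\omega.\tag{11}$$

Let $W_\theta(l,s,b)\in[0,H]$ be type $\theta$'s best-response payoff in the original game against the rule. The opponent updates the public belief by (1) even after a deviation. By independence, the deviator's posterior about the opponent is still given by (1). Thus
$$W_\lambda(l,s,b)=\max_{a_1}\widehat{\mathbb E}\big[u+\gamma W_\lambda(l+1,s',b^a)\mid a_1\big],\tag{12}$$
where $\widehat{\mathbb E}$ draws $\mu\sim q$, $a_2\sim y_\mu$ and $s'\sim P(\cdot\mid s,a)$.

Fix $a_1$. Take a move $m$ that gives probability $\kappa$ to each other action and has fee at most $\omega$. Starting from $x_\lambda\ge f_\lambda(m)$, make four changes to the right side. Each costs at most $\omega$.

1. Drop both fees. The fee received is nonnegative.
2. Replace player 1's distribution by the pure action $a_1$. This costs at most $2\kappa A\cdot RH=\omega$.
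3. Replace $x_\lambda$ at $b^{*a}$ by $\bar x_\lambda$ at $b^a$, using $x\ge\bar x$ and (11).
4. Replace $y_\mu^*$ by $y_\mu$. This costs at most $RH\delta\le\omega$.

We obtain
$$x_\lambda(l,s,b)\ge\max_{a_1}\widehat{\mathbb E}\big[u+\gamma\,\bar x_\lambda(l+1,s',b^a)\mid a_1\big]-4\omega.\tag{13}$$

Let $E_l$ be the supremum of $\max\{W_\theta-\bar x_\theta,0\}$ over types and positions in round $l$. If $\bar x_\theta\ne x_\theta$, then $\bar x_\theta=H\ge W_\theta$. Otherwise subtract (13) from (12). The two cases give $E_l\le4\omega+\gamma E_{l+1}$.

The $E_l$ are uniformly bounded, and either $E_L=0$ or $\gamma<1$. Hence $E_l\le4\omega H$, and
$$W_\theta\le x_\theta+\epsilon/2\qquad\text{at every position.}\tag{14}$$

Let $U_\theta$ be the original payoff of type $\theta$ when both players follow the rule. Then $\sum_\lambda p_\lambda U_\lambda+\sum_\mu q_\mu U_\mu=H_l$. By (8) and (14), the two players' average gains sum to at most $\epsilon$. Both are nonnegative, which proves the first claim.

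For the second claim, start from $x_\lambda=f_\lambda(m_\lambda^*)$. In the plain variant the fee received is at most $\omega$, and the fee paid is nonnegative. Replacing $b^{*a}$, $y^*_\lambda$ and $(y^*_\mu)$ by $b^a$, $y_\lambda$ and $(y_\mu)$ costs at most $\omega$ each. With both players' actions drawn from the rule,
$$x_\lambda(l,s,b)\le\mathbb E\big[u+\gamma x_\lambda(l+1,s',b^a)\big]+4\omega .$$
Iterating gives $x_\theta\le U_\theta+\epsilon/2$. With (14), this yields $W_\theta-U_\theta\le\epsilon$. ∎

### A.4 Computing accurate first moves

We use the following theorem of Zinkevich [2003]. On a compact convex set of diameter $\Delta$, against convex losses with gradients bounded by $G$, projected gradient descent with steps $t^{-1/2}$ has regret $O((\Delta^2+G^2)\sqrt T)$.

If both players of a concave-convex game run this method, their averaged iterates have duality gap $O((\Delta^2+G^2)/\sqrt T)$. Projection onto a rational polytope is a convex quadratic program and takes polynomial time. For both of our solvers, a duality gap $g$ is therefore reached in time polynomial in the size of the problem, $RH$ and $1/g$.

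For a target accuracy $\delta_0\in(0,1]$, set
$$g=\frac{\eta\delta_0^2}{11AH},\qquad D=\Big\lceil H\ln\frac{RH}g\Big\rceil,\qquad N=\Big\lceil\frac{kRH}g\Big\rceil .$$

**Lemma A.4.** *With these parameters, both solvers are $\delta_0$-accurate. The lookahead solver takes time polynomial in $k$, $RH/g$ and $(A^2|\Omega|)^D$. The grid solver takes time polynomial in $A$, $|\Omega|$, $RH/g$ and $(N+1)^k$.*

*Proof.* The running times follow by counting variables and table entries. For accuracy, Cauchy–Schwarz shows that it suffices to prove
$$\eta\sum_\lambda p_\lambda\|m_\lambda-m_\lambda^*\|^2\le11Hg.\tag{15}$$

*Lookahead.* By (4), truncation changes every payoff by at most $RHe^{-D/H}\le g$. Extend the computed strategies arbitrarily beyond the truncation. They have duality gap at most $3g$ in the full auxiliary game. So player 1's strategy loses at most $3g$ against $\pi_2^*$, and (6) gives (15).

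*Grid.* Put $d=k/N$, so that $RHd\le g$. Every distribution $q$ is an average of grid points within $\ell_1$ distance $d$ of it. Indeed, $q$ lies in the polytope of distributions $q'$ with $\lfloor Nq_\mu\rfloor\le Nq'_\mu\le\lceil Nq_\mu\rceil$ for all $\mu$, and the vertices of this polytope are grid points.

Suppose $\widehat V$ is within $\zeta$ of $V(l+1,\cdot,\cdot)$ on the grid. In the stage game, let $X_2^*$ consist of the moves $(m_\mu^*)$ and weights $\beta$ that split each posterior $q^{*a}$ into nearby grid points as above. For each $q'$ used after $a_2$, and for all $a_1$, $s'$ and $p'$, (5) and (8) give
$$\widehat V(s',p',q')\le V\big(l+1,s',(p',q^{*a})\big)+\zeta+g\le\sum_\lambda p'_\lambda\,x_\lambda(l+1,s',b^{*a})+\zeta+g .$$
Substitute this into $\Phi$, and use (3) and then (7). For every choice $X_1=((m_\lambda),\alpha)$,
$$\Phi(X_1,X_2^*)\le\sum_\lambda p_\lambda f_\lambda(m_\lambda)+\gamma\zeta+g\le V(l,s,b)-\eta\sum_\lambda p_\lambda\|m_\lambda-m^*_\lambda\|^2+\gamma\zeta+g.\tag{16}$$
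Symmetrically, some $X_1^*$ guarantees $\Phi\ge V(l,s,b)-\gamma\zeta-g$. So the value of the stage game is within $\gamma\zeta+g$ of $V(l,s,b)$.

To fill in a table entry, solve the stage game to gap $g$ at a fixed full-support belief within distance $d$ of the grid point, and record the payoff. By (5), the new table has error at most $\gamma\zeta+3g$. The initial zero table, regarded as a table for round $l'$, has error at most $RH_{l'}$. By (4), the table used in round $l$ therefore has error
$$\zeta\le RHe^{-D/H}+3Hg\le4Hg .$$

Finally, let $(X_1,X_2)$ be the pair computed at the actual belief. Then
$$\Phi(X_1,X_2^*)\ge\Phi(X_1^*,X_2)-g\ge V(l,s,b)-\zeta-2g .$$
Together with (16), this bounds the left side of (15) by $2\zeta+3g\le11Hg$. ∎

**Proof of Theorem 4.1(a).** In the subsidized variant, $\kappa$, $\eta$ and $\delta$ are all at least $Z^{-O(1)}$. Apply Lemma A.4 with $\delta_0=\delta$. Then $1/g$ and $N$ are $Z^{O(1)}$, and $D=O(H\log Z)$. This gives the two running times, and Lemma A.3 gives the $\epsilon$-PBE. ∎

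**Proof of Theorem 4.1(b).** First compute a $\delta$-accurate output $(y_\theta)$ by lookahead. We must also make it $\delta'$-accurate for each type.

Let $\chi=\eta\delta'^2/(72A)$ and $\rho'=\rho(\chi)$. For each type $\theta$, form a belief $b_\theta$ by mixing the relevant marginal of $b$ with the point mass at $\theta$, giving the point mass weight $\rho'/2$. Then $\|b-b_\theta\|\le\rho'$, so Lemma A.2 gives
$$\|y^*_\theta(b)-y^*_\theta(b_\theta)\|_1\le\sqrt{2A\chi/\eta}=\delta'/6 .$$
Run the lookahead solver at $b_\theta$ with $\delta_0=\rho'\delta'/12$. Type $\theta$ has mass at least $\rho'/2$ there. Its output $\tilde y_\theta$ is therefore within $\delta'/6$ of $y^*_\theta(b_\theta)$, and within $\delta'/3$ of $y^*_\theta(b)$.

Replace $y_\theta$ by $\tilde y_\theta$ whenever $\|y_\theta-\tilde y_\theta\|_1>2\delta'/3$. This happens only if the error of $y_\theta$ exceeds $\delta'/3$, so no error increases and the rule remains $\delta$-accurate. Afterward every type has error at most $\delta'$. Lemma A.3 gives a strong $\epsilon$-PBE.

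In this variant $\kappa$, $\eta$, $\delta'$ and $\chi$ are at least $Z_0^{-O(1)}$, independently of $k$. Hence $\log(1/\rho(\omega))$ and $\log(1/\rho')$ are $O(H\log^2Z_0)$. Each of the $k+1$ solver calls has $\log(1/g)=O(H\log^2Z_0)$ and $D=O(H^2\log^2Z_0)$. Lemma A.4 gives the stated time. ∎

In both parts, outputs of fixed precision are obtained by halving $\delta$ and $\delta'$ and then rounding each $y_\theta$ to a sufficiently fine common denominator, keeping its entries at least $\kappa$. This does not affect the bounds.
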